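# A randomized strongly polynomial simplex method for totally unimodular linear fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized pivot rule under which the simplex method minimizes a ratio of two affine functions over a polytope $\{x: Ax=b,\ x\ge 0\}$, with $A$ totally unimodular, in a strongly polynomial expected number of pivots. The right-hand side, the starting feasible basis and the two functions are arbitrary, provided that the denominator is positive on the polytope. Every entering variable has negative reduced cost for the current ratio, and degenerate pivots are counted. The earlier bound of Kabadi and Punnen needs 0–1 vertices. Our pivot bound remains polynomial for pseudo-monotonic objectives that depend on a fixed number of linear forms.

*Keywords:* Linear fractional programming; Simplex method; Total unimodularity; Monotone paths; Strongly polynomial algorithms

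## 1. Introduction

Polynomial bounds for the simplex method are known only for linear programs with special structure. Orlin [19] obtained one for minimum cost flows. For totally unimodular (TU) matrices, Dyer and Frieze [9] gave a randomized dual simplex algorithm. Later randomized methods [3,7,10] apply to all suitably well-conditioned matrices. Other bounds hold when the positive entries of basic feasible solutions have polynomially bounded ratios [14,15]. Recently Sanità [21] showed that cubically many improving pivots suffice on any 0–1 polytope.

The simplex method also applies to a ratio objective, as shown by Martos [16] and Swarup [22], but much less is known about its complexity there. Kabadi and Punnen [13] proved that it is strongly polynomial for the linear fractional assignment problem. Their proof extends to systems with 0–1 vertices if one pivot rule both prevents stalling and makes every non-degenerate pivot close a polynomial fraction of the gap. They left open the case of a TU matrix with a 0–1 right-hand side. For general right-hand sides we know of no earlier polynomial bound, even for the fractional transportation problem. We study the problem

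$$\text{LFP:}\quad \text{Minimize } f(x)=\frac{C(x)}{D(x)}=\frac{cx+c_0}{dx+d_0}\quad\text{subject to } x\in P=\{x: Ax=b,\ x\ge0\}.$$

Here $A$ is an integer $m\times n$ matrix of rank $m<n$. Throughout, we assume that $P$ is bounded, that $D>0$ on $P$, and that a feasible basis $B^0$ is given.

Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Let $\kappa$ be an integer, known to the algorithm, that bounds the absolute values of the entries of $A_B^{-1}A$ for every basis $B$. Thus $\kappa$ bounds the *circuit imbalance* of $A$ [11]. One can always take $\kappa=\Delta$, and $\kappa=\Delta=1$ for a TU matrix.

For TU matrices, LFP can be solved in strongly polynomial time by other methods [18,23]. However, neither of the usual reductions to linear programming gives a pivot bound.

Newton's method [8] minimizes $C-\lambda D$ for a fixed $\lambda$, and a pivot that improves this function can worsen the ratio. An example is a move from $(C,D)=(-1,1)$ to $(-2,4)$ when $\lambda=0$.

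The Charnes–Cooper transformation [6] preserves improving pivots but destroys the conditioning. It turns the square $x_1+x_3=x_2+x_4=1$ with denominator $\epsilon x_1+\epsilon x_2+x_3+x_4$ into

$$y_1-y_2+y_3-y_4=0,\qquad \epsilon y_1+\epsilon y_2+y_3+y_4=1.$$

The $2\times2$ minors of this system satisfy $|p_{14}p_{23}/(p_{12}p_{34})|>1/(4\epsilon)$. This quantity is a product of two tableau entries and is invariant under column scaling. So no scaling keeps $\kappa$ bounded as $\epsilon\to0$.

We present a randomized pivot rule that reaches an optimal basis of LFP in an expected

$$O\big(\kappa^6m^3n^{12}\log^2(n\Delta)\big)$$

pivots. For integer data of absolute value at most $U$, the expectation is also $O(\kappa^6n^9\log(n\Delta U))$. The rule solves no auxiliary optimization problem. For TU matrices this gives, in expectation, the conclusion sought in [13], and it does so for every right-hand side. It covers fractional transportation problems and fractional minimum cost flows with arbitrary finite capacities. Section 4 treats more general objectives. The exponents are large, and the interest of the result is theoretical.

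Several ingredients come from earlier work. The rule is a version of the parametric objective rule of Gass and Saaty [12], with a random initial objective as in [4]. Columns are discarded by a proximity argument of the kind used in [10,23]. Lemma 3 adapts the cone-shifting argument of Dadush and Hähnle [7]. Measuring progress by the height of a parametric function follows [13,20].

The new difficulty is that the linearized objective changes at every non-degenerate pivot, so a discarded column may be needed at the optimum. We show that a complete sequence of such possibly wrong decisions still makes progress comparable to a Newton step.

## 2. The pivot rule and its complexity

We write $uv$ for the inner product of two vectors. For a basis $B$ and $j\notin B$, let $z^{B,j}\in\ker A$ have entry 1 at $j$ and 0 at the other non-basic indices. The *reduced cost vector* $\bar u$ of $u$ at $B$ has entries $\bar u_j=uz^{B,j}$ for $j\notin B$ and is zero on $B$. It is the only vector that vanishes on $B$ and differs from $u$ by a combination of rows of $A$. For $J\supseteq B$, we call $B$ *optimal for $u$ on $J$* if $\bar u_j\ge0$ for all $j\in J$.

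A non-zero $z\in\ker A$ of minimal support is *elementary*. If $z_j\neq0$, such a vector is a multiple of some $z^{B,j}$, so $|z_i|\le\kappa|z_j|$ for all $i$. Every $v\in\ker A$ is a sum of elementary vectors whose non-zero entries have the signs of the corresponding entries of $v$ (see [11]).

For a vertex $x$ of $P$, define

$$g(x)=c-f(x)d,\qquad \ell^x(y)=g(x)(y-x)=C(y)-f(x)D(y).$$

Since $D>0$ on $P$,

$$\operatorname{sign}\ell^x(y)=\operatorname{sign}\big(f(y)-f(x)\big)\quad\text{for all }y\in P, \tag{1}$$

$$\ell^x\le\ell^{x'}\text{ on }P\quad\text{whenever } f(x')\le f(x). \tag{2}$$

Let $\bar g$ be the reduced cost vector of $g(x)$ at the current basis, where $x$ is the current vertex. The standard optimality criterion follows from (1).

**Theorem 1** ([16,22]). *If $\bar g\ge0$, then $x$ is optimal. If $\bar g_i<0$, a pivot with entering variable $x_i$ either leaves $x$ unchanged or strictly decreases $f$.*

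We choose the leaving variable by the lexicographic rule. This is the ratio test for the right-hand side $b_\epsilon=b+A_{B^0}(\epsilon,\dots,\epsilon^m)^T$ with $\epsilon>0$ sufficiently small. Call a basis *admissible* if it is feasible for $b_\epsilon$. Admissible bases are feasible for $b$ and non-degenerate for $b_\epsilon$, and the method visits only such bases. No basis is repeated: while $x$ stays fixed, so does $g(x)$, and its value on the perturbed basic solution strictly decreases.

Let $Q$ be the least power of two with $Q\ge6\kappa^2n^3$. The method keeps a set $J$ of columns that may enter and a vector $s\in\mathbb R^J$.

> **Step 1** (new round). If $\bar g\ge0$, stop. Otherwise set $J=\{1,\dots,n\}$.
>
> **Step 2** (new phase). Set $s_j=0$ for $j$ in the current basis $B$. Draw $s_j$, $j\in J\setminus B$, independently and uniformly from $\{1/Q,2/Q,\dots,1\}$.
>
> **Step 3.** If $\bar g_j\ge0$ for all $j\in J$, go to Step 1. Otherwise choose $i\in J$ with $\bar g_i<0$ that minimizes $\theta=s_i/(-\bar g_i)$. Replace $s_j$ by $s_j+\theta\bar g_j$ for all $j\in J$.
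>
> **Step 4.** If $s_j>\kappa n$ for some $j$, delete one such $j$ from $J$ and go to Step 2. Otherwise pivot with entering variable $x_i$, update $x$ and $\bar g$, and go to Step 3.

Step 3 keeps $s\ge0$ and makes $s_i=0$. Hence $s$ always vanishes on the current basis, and only non-basic columns are deleted. A round therefore has at most $n$ phases.

Within a phase, we restrict all vectors to $J$. Let $w$ be the vector drawn in Step 2, and let $u$ be the sum of the vectors $\theta g(x)$ over the executions of Step 3 so far in the phase. Then

$$s\text{ is the reduced cost vector of }w+u\text{ at the current basis.} \tag{3}$$

Let $F_J=\{y\in P: y_j=0\text{ for all }j\notin J\}$.

**Lemma 2.** *If a phase ends by deleting $j$ from $J$, then every minimizer $y$ of $uy$ over $F_J$ has $y_j=0$. The same holds with $b_\epsilon$ in place of $b$.*

**Proof.** Let $x$ be the current basic solution for the right-hand side in question, and suppose $y_j>0=x_j$. The sign-preserving decomposition of $y-x$ contains an elementary vector $z$ with $z_j>0$. Since $y-z\in F_J$, we have $uz\le0$. Also, $z$ is non-negative on the non-basic indices. By (3),

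$$s_jz_j\le sz=wz+uz\le\kappa n z_j .$$

This contradicts $s_j>\kappa n$. ■

We next bound the length of a phase. For $v\in\mathbb R^J$, let $\|v\|_J$ be the Euclidean length of the orthogonal projection of $v$ on $\ker A_J$. Every reduced cost of $v$ at a basis in $J$ has absolute value at most $\kappa\sqrt n\,\|v\|_J$. Put

$$\delta=\frac1{6\kappa^2n^{5/2}},\qquad \rho=2\kappa n^{3/2},\qquad L=\frac\rho\delta=12\kappa^3n^4.$$

**Lemma 3.** *Fix the history before a phase and a vector $a\in\mathbb R^J$. Count the admissible bases $B'\subseteq J$ that are optimal on $J$ for some $w+v$ with $\|v-a\|_J\le2\delta$. The expected count is less than 3.*

**Proof.** Let $B$ be the basis at the start of the phase. Identify $\mathbb R^{J\setminus B}$ with the vectors in $\mathbb R^J$ that vanish on $B$. Let $K(B')\subseteq\mathbb R^{J\setminus B}$ be the cone of vectors for which $B'$ is optimal on $J$.

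In the interior of $K(B')$, all reduced costs indexed by $J\setminus B'$ are positive. There the perturbed problem on $J$ has a unique optimal solution, whose support is $B'$. So these cones have disjoint interiors.

Generate $w$ by drawing $w'$ uniformly from $(0,1]^{J\setminus B}$ and rounding each entry up to a multiple of $1/Q$. Then $\|w-w'\|_J\le\sqrt n/Q\le\delta$. If $B'$ is counted, the reduced costs of $w'+a$ at $B'$ are therefore at least $-\gamma$, where

$$\gamma=3\delta\kappa\sqrt n=\frac1{2\kappa n^2}.$$

Adding $\gamma$ to each cost in $J\setminus B'$ makes them non-negative. Let $e(B')$ be the reduced cost vector at $B$ of this added vector, and let $\bar a$ be that of $a$. The entries of $e(B')$ have absolute value at most $\gamma\kappa n=1/(2n)$, and

$$w'+\bar a+e(B')\in K(B').$$

Hence the probability that $B'$ is counted is at most the volume of

$$K(B')\cap\Big(\bar a+\big[-\tfrac1{2n},\,1+\tfrac1{2n}\big]^{J\setminus B}\Big).$$

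These volumes sum to at most $(1+1/n)^n<3$. ■

Whenever Step 4 performs a pivot, $0\le s_j\le\kappa n$ for all $j\in J$. By (3), the basis being left is optimal for $w+u$ on $J$, and

$$\|u\|_J\le\|s\|_J+\|w\|_J\le\rho. \tag{4}$$

The vector $u$ depends on $w$, but it lies in the fixed space spanned by $c$ and $d$. By the usual packing argument, a ball of radius $\rho$ in dimension $k$ can be covered by $(L+1)^k$ balls of radius $2\delta$. Apply Lemma 3 to their centres, with $k=2$. Since no basis is repeated, for any history before the phase,

$$\mathbb E[\text{number of pivots in the phase}]\le3(L+1)^2. \tag{5}$$

The cutoff in Step 4 is what makes this count possible. The whole plane spanned by $c$ and $d$ can meet exponentially many of the cones, even for network flows [5].

It remains to count rounds. The *height* of a round starting at $x$ is $h=-\min_P\ell^x$. By (1), $h=0$ exactly when $x$ is optimal. By (2), heights do not increase.

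**Lemma 4.** *Let a round of height $h$ start at $x$ and end at $x'$. There are functions*

$$\ell^x=\ell_0\le\ell_1\le\dots\le\ell_{r+1}=\ell^{x'}\quad\text{on }P,$$

*each a convex combination of functions $\ell^v$ for vertices $v$ visited in the round, and vertices $y^0,\dots,y^r$ of $P$, such that*

(i) *$\ell_0(y^0)=-h$, and $\ell_t(y^t)\le0$ for $0\le t\le r$;*

(ii) *$\ell_{t+1}(y^{t+1})\le\ell_{t+1}(y^t)$ for $0\le t<r$;*

(iii) *$\ell_{r+1}(y^r)\ge0$.*

**Proof.** Let the round make $r$ deletions, and let $P=F_0\supseteq F_1\supseteq\dots\supseteq F_r$ be the successive faces $F_J$.

For the phase that makes the $t$th deletion, let $\ell_t$ be the average of the functions $\ell^v$ at its executions of Step 3, weighted by the values $\theta$. The total weight is positive, since otherwise $s$ would still equal $w$. The linear part of $\ell_t$ is a positive multiple of the final vector $u$ of that phase. The ordering of the functions follows from (2).

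Choose a vertex $y^0$ minimizing $\ell_0$ over $P$. For $t\ge1$, choose a vertex $y^t$ minimizing $\ell_t$ over $F_{t-1}$. The vertex at which the $t$th deletion occurs lies in $F_{t-1}$, and $\ell_t\le0$ there by (1). This proves (i).

By Lemma 2, $y^t\in F_t$, which gives (ii). At the end of the round, $\bar g\ge0$ on $J$. So $x'$ minimizes $\ell^{x'}$ over $F_r$, with value 0. This gives (iii). ■

Adding the relations in Lemma 4, we obtain

$$\sum_{t=0}^r\big(\ell_{t+1}(y^t)-\ell_t(y^t)\big)\ge h. \tag{6}$$

A round of height zero is the last one. In such a round $x$ is fixed, so the vector $u$ at each deletion is a positive multiple of $g(x)$. By Lemma 2, no deletion removes a minimizer of $g(x)y$ in the perturbed problem. The final basic solution is thus optimal for the whole perturbed problem. It is non-degenerate, so $\bar g\ge0$.

Let round $q$ have height $h_q$ and start with ratio $\lambda_q$. Let $D_q$ be the largest value of $D(y)$ over vertices with $f(y)\le\lambda_q$. The functions of Lemma 4 have the form $C-\mu D$, with $\mu$ falling from $\lambda_q$ to $\lambda_{q+1}$. By (i), $D(y^t)\le D_q$. Hence (6) gives

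$$(\lambda_q-\lambda_{q+1})D_q\ge h_q .$$

Evaluating $\lambda_qD-C$ at a vertex that attains $D_{q+2}$, and using that $h_q$ and $D_q$ are non-increasing, we get

$$h_q\ge(\lambda_q-\lambda_{q+2})D_{q+2}\ge\Big(\frac{h_q}{D_q}+\frac{h_{q+1}}{D_{q+1}}\Big)D_{q+2}\ge\frac{2h_{q+2}D_{q+2}}{D_q}.$$

So $h_qD_q$ at least halves every two rounds.

Suppose the data are integers of absolute value at most $U$. By Cramer's rule, $h_qD_q$ is a fraction whose numerator and denominator are bounded by a fixed power of $n\Delta U$. There are then $O(\log(n\Delta U))$ rounds, each with at most $n$ phases. Together with (5), this proves our first bound.

**Theorem 5.** *If $b,c,d,c_0,d_0$ are integral with entries of absolute value at most $U$, the method reaches an optimal basis of LFP in an expected $O(\kappa^6n^9\log(n\Delta U))$ pivots.*

## 3. A strongly polynomial bound

In [13] the dependence on the data is removed with a lemma of Goemans on geometrically decreasing signed sums. We use a volume argument instead. It needs nothing about $f$ beyond Lemma 4, so it will also serve in Section 4.

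First we separate the vertices from $b$. For a feasible basis $B$, let $X^B$ be the $n\times m$ matrix with $A_B^{-1}$ in the rows indexed by $B$ and zeros elsewhere. The corresponding vertex is $X^Bb$. Put $N=mn+1$ and

$$S=\{(1,X^B): B\text{ feasible}\}\subseteq\mathbb R^N.$$

An affine function $\alpha+gy$ on $P$ gives the linear function $(\xi,X)\mapsto\alpha\xi+gXb$, which takes the same values on $S$ as the original does on the vertices. We may therefore regard the vertices in Lemma 4 as points of $S$, and all affine functions, including constants, as linear.

Each point of $S$ has entries of absolute value at most $\Delta$ and a common denominator at most $\Delta$. So a non-zero determinant formed from $e$ points of $S$ and $e$ coordinates has absolute value between $\Delta^{-e}$ and $e!\,\Delta^e$. Put

$$\Gamma=N!\,(8\Delta^2)^N,\qquad M=\log_2\Gamma=O(mn\log(n\Delta)).$$

**Lemma 6.** *Let $Y\subseteq S$ and let $\ell$ be linear. If $|\ell|\le h$ on a subset of $Y$ with the same span as $Y$, then $|\ell|\le\Gamma h$ on $Y$.*

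**Proof.** Choose a basis of the span, of size $e$, from that subset. By Cramer's rule, each point of $Y$ is a combination of it with coefficients of absolute value at most $e!\,\Delta^{2e}$. Finally, $e\cdot e!\,\Delta^{2e}\le\Gamma$. ■

**Lemma 7.** *Let $\emptyset\ne Y\subseteq S$, and let $\psi_0,\dots,\psi_T$ be linear functions with $\psi_0\ge\dots\ge\psi_T\ge1$ on $Y$. Suppose that $\{y\in Y:\psi_0(y)\le4\}$ has the same span as $Y$. Then, for any $v^1,\dots,v^T\in Y$,*

$$\prod_{t=1}^T\frac{\psi_{t-1}(v^t)}{\psi_t(v^t)}\le\Gamma .$$

**Proof.** Let the span of $Y$ have dimension $e$. Measure volume in it through a bijective projection on $e$ coordinates. Define

$$K_t=\{v\in\operatorname{cone}Y:\psi_t(v)\le1\}.$$

This is the convex hull of $0$ and the points $y/\psi_t(y)$, $y\in Y$. It is a pyramid with apex $0$ and base in the hyperplane $\psi_t=1$.

The set $K_t$ contains $K_{t-1}$ and the point $v^t/\psi_t(v^t)$. At this point $\psi_{t-1}$ has the value $\sigma=\psi_{t-1}(v^t)/\psi_t(v^t)\ge1$. So $K_t$ also contains the pyramid with this apex over the base of $K_{t-1}$. That pyramid lies on the other side of the base and has volume $(\sigma-1)\operatorname{vol}K_{t-1}$. Hence $\operatorname{vol}K_t\ge\sigma\operatorname{vol}K_{t-1}$.

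The product is therefore at most $\operatorname{vol}K_T/\operatorname{vol}K_0$. Since $\psi_T\ge1$ on $Y$, we have $\operatorname{vol}K_T\le(2\Delta)^e$. The set $K_0$ contains $0$ and $y/4$ for $e$ independent points $y\in Y$, so $\operatorname{vol}K_0\ge(4\Delta)^{-e}/e!$. The quotient is at most $\Gamma$. ■

**Lemma 8.** *For every outcome of the random choices, there are $O(NM^2)$ rounds.*

**Proof.** We need only count rounds of positive height. The functions of Lemma 4, listed round after round, form one sequence that is non-decreasing on $S$.

To a round starting at $x$, assign the space $V=\operatorname{span}\{y\in S:\ell^x(y)\le0\}$. These spaces are non-zero and nested, so at most $N$ of them occur. It suffices to show that $O(M^2)$ rounds share the same $V$.

Fix $V$ and put $Y=S\cap V$. By Lemma 4(i), the points $y^t$ of these rounds lie in $Y$. Let the last of these rounds start with the function $\ell^*$ and have height $h^*$. Set this round aside and put $\tau=\Gamma h^*$. We have $|\ell^*|\le h^*$ on a subset of $Y$ spanning $V$. By Lemma 6, every function $\ell$ of the remaining rounds satisfies

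$$\ell\le\ell^*\le\tau\quad\text{on }Y.$$

We count the remaining rounds in two groups.

*Rounds of height at most $2\tau$.* Their heights lie in $[h^*,2\Gamma h^*]$. Divide them into at most $M+2$ classes, within each of which heights differ by a factor of at most 2.

Let the first round of a class start with the function $\ell'$ and have height $H$. To each function $\ell$ from $\ell'$ up to $\ell^*$ associate

$$\phi=1+\frac{\ell-\ell'}H .$$

These functions are non-decreasing and at least 1 on $Y$. Also, $\phi(y)\le2$ whenever $\ell(y)\le0$. In particular, the last one is at most 2 on a subset of $Y$ spanning $V$. So Lemma 7 applies to them in reverse order.

By Lemma 4(i) and (6), each round in the class contributes a factor

$$\prod_{t=0}^r\frac{\phi_{t+1}(y^t)}{\phi_t(y^t)}\ge1+\frac1{2H}\sum_{t=0}^r\big(\ell_{t+1}(y^t)-\ell_t(y^t)\big)\ge\frac54 .$$

Any other step of the sequence contributes at least 1. Since $(5/4)^4>2$, a class has at most $4M$ rounds. The group has at most $4M(M+2)$ rounds.

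*Rounds of height greater than $2\tau$.* To each function $\ell$ associate

$$\psi=2-\ell/\tau,\qquad W=\operatorname{span}\{y\in Y:\psi(y)\le4\}.$$

The functions $\psi$ are non-increasing and at least 1 on $Y$. The space $W$ is non-zero and can only grow. It therefore takes at most $N$ values and changes during at most $N$ rounds.

Consider a round of this group during which $W$ is constant. By Lemma 4, $\psi_0(y^0)>4$ and $\psi_{r+1}(y^r)\le2$. Let $j\le r$ be the last index with $\psi_j(y^j)>4$. Then $y^t\in W$ for $t>j$. We also have $\psi_{j+1}(y^j)\le4$, by (ii) if $j<r$ and by (iii) if $j=r$. So $y^j\in W$ as well. By (ii),

$$\prod_{t=j}^r\frac{\psi_t(y^t)}{\psi_{t+1}(y^t)}\ge\frac{\psi_j(y^j)}{\psi_{r+1}(y^r)}>2 .$$

Lemma 7, applied to $Y\cap W$, allows at most $M$ such rounds for each $W$. The group has at most $N(M+1)$ rounds.

Since $N\le M$, both groups have size $O(M^2)$. ■

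Each pivot, and each start of a phase, takes $O(mn)$ arithmetic operations on the full tableau. We must also check that the numbers stay small for rational data.

In a phase, write $u=\alpha c-\beta d$, where $\alpha=\sum\theta$ and $\beta=\sum\theta f(x)$. The quantity $wx+\alpha C(x)-\beta D(x)$ is zero at the start of the phase. Step 3 preserves it because $\ell^x(x)=0$, and a pivot preserves it because $s_i=0$. After each update in Step 3, therefore,

$$wx+\alpha C(x)-\beta D(x)=0,\qquad \bar w_i+\alpha\bar c_i-\beta\bar d_i=0 .$$

This system has determinant $D(x)\bar g_i\ne0$. It determines $\alpha$ and $\beta$ from $w$, the index $i$ and the current basis. Hence $\alpha$, $\beta$ and $s$ have polynomial encoding length. Combining this with (5) and Lemma 8 gives the main result.

**Theorem 9.** *Let $P$ be bounded and let $D>0$ on $P$. For arbitrary real $b,c,d,c_0,d_0$ and any feasible starting basis, the method reaches an optimal basis of LFP in an expected*

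$$O\big(\kappa^6m^3n^{12}\log^2(n\Delta)\big)$$

*pivots, degenerate pivots included. If $A$ is TU, the bound is $O(m^3n^{12}\log^2n)$, and for rational data the method runs in strongly polynomial expected time.*

The bound is also strongly polynomial for some matrices with exponentially large subdeterminants. For example, the node-edge incidence matrix of an undirected graph, with dependent rows removed, has $\Delta\le2^m$ and allows $\kappa=2$ [11].

The theorem has a geometric consequence. A projective map preserves the graph of a polytope, so the diameter bound of [2] passes to projective images of TU polytopes. Short paths do not in general imply short monotone paths [1], but here both exist.

**Corollary 10.** *Let $A$ be TU, and let $P'$ be the image of the polytope $P$ under an invertible projective map whose denominator is positive on $P$. For every linear objective, every vertex of $P'$ is joined to an optimal vertex by a strictly improving path of $O(m^3n^{12}\log^2n)$ edges.*

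**Proof.** The objective pulls back to a ratio on $P$. Some run of the method makes no more than the expected number of pivots. Its non-degenerate pivots trace a path whose image is the required one. ■

## 4. Pseudo-monotonic objectives

Martos [17] showed that adjacent vertex methods remain valid well beyond ratios. Suppose now that $f$ is any function on $P$ such that, at each vertex $x$, we are given a vector $g(x)$ for which $\ell^x(y)=g(x)(y-x)$ satisfies (1). This holds with $g=\nabla f$ when $f$ is *pseudo-monotonic*, that is, both pseudoconvex and pseudoconcave. The method is defined as before, and Theorem 1 still holds. In this section we count pivots only.

Multiplying $g(x)$ by a positive number does not change the method, since $\theta\bar g$ is unaffected. This lets us recover (2).

**Lemma 11.** *If $x,x'$ are vertices with $f(x')<f(x)$, there is $\mu>0$ such that $\ell^x\le\mu\ell^{x'}$ on $P$.*

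**Proof.** By (1), the compact convex set $\{(\ell^x(y),\ell^{x'}(y)):y\in P\}$ misses the closed quadrant $\{(a,a'):a\ge0,\ a'\le0\}$. Strict separation gives $\alpha,\beta\ge0$ with $\beta\ell^{x'}-\alpha\ell^x>0$ on $P$. Evaluation at $x$ shows $\beta>0$, and evaluation at $x'$ shows $\alpha>0$. Take $\mu=\beta/\alpha$. ■

Along any run, we can thus rescale successively so that (2) holds for the vertices visited. Lemmas 2–4, inequalities (4) and (6), the argument for rounds of height zero, and Lemma 8 then hold with the same proofs. Only the bound (5) needs to be replaced.

Say that $f$ has *rank* at most $k$ if all the vectors $g(x)$ lie in a space of dimension $k$. This is the case when $f$ is a differentiable function of $k$ linear forms. The covering argument then gives (5) with exponent $k$ in place of 2.

A stronger assumption avoids the exponential dependence on the rank. Say that $f$ has *order* at most $p$ if the following holds: for every vector $v$ and every sequence of vertices $x^1,x^2,\dots$ with strictly decreasing $f$, the sequence $g(x^t)v$ changes sign at most $p$ times, zeros being skipped.

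For example, let

$$G(\lambda,y)=\sum_{t=0}^p\lambda^t(c^ty+c^t_0),$$

where $c^t$ and $c^t_0$ are the data of period $t$. Suppose that, on a common interval, $G(\cdot,y)$ has a unique zero $f(y)$ for each $y\in P$, and is positive before it and negative after it. With $g(x)=\sum_tf(x)^tc^t$ we have $\ell^x(y)=G(f(x),y)$, so (1) holds. The order is at most $p$, because $g(x)v$ is a polynomial of degree at most $p$ in $f(x)$. If $c^ty+c^t_0$ is the net outlay in period $t$ and $\lambda>0$ is a discount factor, minimizing $f$ maximizes the internal rate of return.

For objectives of order at most $p$ we use *restarts*. After $6(L+1)$ pivots in one phase, the method returns to Step 2 without deleting a column. This does not affect Lemma 4 or the number of rounds.

Consider a phase starting at $x$, and put $a=g(x)$. If $\|a\|_J=0$, the round ends at once, and we call the phase *good*. Otherwise let $Z$ be the set of vectors within distance $\delta$, measured by $\|\cdot\|_J$, of the segment from $0$ to $\rho a/\|a\|_J$. Call the phase good if fewer than $6(L+1)$ admissible bases are optimal on $J$ for some vector of $w+Z$.

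The set $Z$ is covered by $L+1$ balls of radius $2\delta$. By Lemma 3 and Markov's inequality, each phase is good with conditional probability at least $1/2$.

Measure angles after projection on $\ker A_J$. Suppose all vectors $g$ used for updates in a phase make an angle of at most $1/L$ with $a$. Then $u$ lies in the same circular cone, and (4) gives $u\in Z$ at every pivot. So a good phase that ends in a restart has used a vector $g$ at an angle greater than $1/L$ from $a$.

A uniformly random direction in $\ker A_J$ gives opposite signs to two vectors at angle $\omega$ with probability $\omega/\pi$. Hence, along any sequence of visited vertices whose vectors $g$ have non-zero projections, the successive angles sum to at most $\pi p$. This is the discrete form of Crofton's formula.

While $J$ stays fixed in a round, there are thus at most $\pi pL+1$ good phases. The expected number of phases is at most twice this, and each has at most $6(L+1)$ pivots. A round therefore takes an expected $O((p+1)nL^2)$ pivots. With Lemma 8 we obtain the following.

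**Theorem 12.** *Let $P$ be bounded, and let $f$ satisfy (1) with vectors $g(x)$ available at the vertices. Start from any feasible basis.*

(a) *If $f$ has rank at most $k$, the method reaches an optimal basis in an expected $O\big((13\kappa^3n^4)^k\,m^3n^4\log^2(n\Delta)\big)$ pivots.*

(b) *If $f$ has order at most $p$, the method with restarts reaches an optimal basis in an expected $O\big((p+1)\kappa^6m^3n^{12}\log^2(n\Delta)\big)$ pivots.*

Lemma 8 needs no assumption on rank or order, but our bounds on the length of a round do. We do not know whether a polynomial pivot bound holds for every pseudo-monotonic objective on a TU polytope, or whether the randomization in Theorem 9 can be removed.
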